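# Block-wise Push-Sum Without the Essentially Cyclic Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block-wise push-sum, the consensus protocol inside Block-SONATA, in which every agent broadcasts one block of its own choice per iteration. Its analysis requires each agent to select each block in every window of $T$ iterations, and gives a consensus time exponential in $T$. We determine the networks on which the window can be dropped. The protocol converges for all rules that select each block infinitely often if and only if the digraph has no *hideout*, a structure that can be detected in polynomial time. Without a hideout, the worst-case consensus time is linear in $T$. With one, it is at least quadratic. No undirected network has a hideout, but a ring of four agents with two one-way links does. For lazy symmetric weights with spectral gap $\lambda$ and smallest positive entry $\kappa$, we show that $O(\lambda^{-1}\log^2(N/\kappa))$ rounds halve the error of $N$ agents, however long and unbalanced the rounds are. This bound is attained on bounded-degree expanders, where coordinated selection needs only $O(\log N)$ rounds.

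## I. Introduction

When the decision vector of a multi-agent problem is too large to transmit whole, agents can send it one block at a time. Notarnicola, Sun, Scutari and Notarstefano [1] built the Block-SONATA algorithm on this idea. Its communication layer, block-wise push-sum, lets each agent pick its own block. The only constraint is the *essentially cyclic rule*, which gives every agent a deadline of $T$ iterations for every block.

We ask two questions about this protocol: (i) *on which networks can the deadline be removed altogether?* and (ii) *how much slower than coordinated selection can the protocol then be?* The difficulty is that push-sum divides by weights that become arbitrarily small once the deadline is gone.

### A. Related Works

Two lines of work are relevant.

**Push-sum.** The protocol goes back to [2], [3]. The analysis in [1] regards each block as running over a time-varying digraph and applies [4, Lemma 1], whose time constant is exponential in $NT$. Bounds of this kind also underlie the analysis of asynchronous gradient-push [5] and recent work on broadcast scheduling [6]. The closest result to ours is that of Olshevsky, Paschalidis and Spiridonoff [7], who prove convergence when the window grows at most logarithmically in time. Sharper rates are available for random activations [8], [9]. We know of no earlier result that covers arbitrary gaps between broadcasts or characterizes the networks that tolerate them.

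**Asynchronous linear averaging.** Ordinary consensus tolerates arbitrary gaps if influence is reciprocal at every instant [10], [11]. This fails here even on undirected networks, because a broadcast need not be answered. The transposes of our matrices define the asynchronous DeGroot dynamics, studied with Poisson clocks in [12]. Amir, Nazarov and Peres [13] treat nonlinear versions, and count rounds of an arbitrary update sequence as we do. Our matrices also drive the Red Light Green Light method. We borrow the token interpretation from [14] and the Dirichlet energy from [12], [15]. These works control *differences* between entries of a matrix product, whereas push-sum needs *ratios*. Section V shows that the two can behave differently.

### B. Major Contributions

We answer question (i) with a necessary and sufficient condition on the digraph. When it holds, the error decays geometrically per round, at a rate that does not depend on the lengths of the rounds. When it fails, both block-wise push-sum and Block-SONATA can fail to converge.

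We answer question (ii) for lazy symmetric weights. The usual spectral bound on the consensus time acquires one extra logarithmic factor, and this factor is necessary.

Both upper bounds rest on Harnack inequalities, which compare the entries within a row of a matrix product. Measuring convergence by such ratios is the classical viewpoint of Birkhoff; see [16]. Our contribution is to bound them when the entries themselves have no lower bound.

Section II gives the set-up. Section III states the characterization and its consequences for Block-SONATA. Section IV gives the rates on undirected networks, and Section V works out an example. The main proofs are in the Appendix.

## II. Block-wise Consensus Set-up

There are $N\ge2$ agents, forming a set $\mathcal V$, and $B\ge2$ blocks. They communicate over a fixed digraph $\mathcal G=(\mathcal V,\mathcal E)$. We write $j\to i$ if $j$ can send to $i$.

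**Assumption II.1 (On the network).** The digraph $\mathcal G$ is strongly connected and has all self-loops. The matrix $A=[a_{ij}]$ is column stochastic, with $a_{ij}\ge\kappa>0$ if $j\to i$ and $a_{ij}=0$ otherwise.

This assumption holds throughout.

*On the protocol.* Blocks and coordinates evolve separately, so we fix one coordinate of one block $\ell$. Let $S^t$ be the set of agents that select block $\ell$ at iteration $t$. We say that these agents *broadcast*. Let $D_t$ be the diagonal indicator matrix of $S^t$. With the weights proposed in [1], the protocol is
$$
A_t=I+(A-I)D_t,\qquad \phi^{t+1}=A_t\phi^t,\qquad \eta^{t+1}=A_t\eta^t,\qquad z_i^t=\eta_i^t/\phi_i^t, \tag{1}
$$
where $\phi^0=\mathbf 1$ and $\eta^0=z^0$. Equivalently, $z^{t+1}=P_tz^t$ for the row-stochastic matrix
$$P_t=\operatorname{diag}(\phi^{t+1})^{-1}A_t\operatorname{diag}(\phi^t).$$
Let $\bar z$ be the average of $z^0$. Then $\sum_i\phi_i^t=N$ and $\sum_i\phi_i^tz_i^t=N\bar z$ for all $t$. The error
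$$\operatorname{err}(t)=\max_i|z_i^t-\bar z|$$
is nonincreasing.

*On the selection rule.* A rule is *fair* if every agent selects every block infinitely often. It is *$T$-cyclic* if every agent selects every block in any $T$ consecutive iterations, as required in [1].

Set $t_0=0$, and let $t_{k+1}$ be the least $t$ such that $S^{t_k}\cup\dots\cup S^{t-1}=\mathcal V$. The iterations $t_k,\dots,t_{k+1}-1$ form a *round*. An agent may broadcast any number of times in a round. A $T$-cyclic rule has $t_k\le kT$.

Finally, let $\tau(T)$ be the least $t$ such that $\operatorname{err}(t)\le\frac12\operatorname{err}(0)$ for all $T$-cyclic rules and all $z^0$.

## III. Networks That Need No Deadline

### A. Hideouts

**Definition III.1.** For $v\ne w$, write $v\Rightarrow w$ if there is a directed path $v\to v_1\to\dots\to v_m=w$ such that none of $v_1,\dots,v_m$ has an edge to $v$. A *class* is a strongly connected component of the relation $\Rightarrow$. A class $C$ is *covered* if some agent $u$ satisfies $u\to v$ for all $v\in C$. A class that is not covered is a *hideout*.

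If $v\Rightarrow w$, the path can be drained of its weight without disturbing $v$, after which $v$ can pass its estimate to $w$ almost unchanged. In a hideout, a wrong estimate can in this way move out of range of each agent before that agent broadcasts.

One graph search per agent computes $\Rightarrow$, so hideouts can be found in $O(N|\mathcal E|)$ time. Singleton classes are covered by their self-loops.

### B. Convergence Under Fair Rules

**Theorem III.2.** *Protocol (1) converges to $\bar z\mathbf 1$ for every fair rule and every $z^0$ if and only if $\mathcal G$ has no hideout. More precisely:*

*(i) If there is no hideout, every fair rule satisfies*
$$\operatorname{err}(t_k)\le\big(1-\kappa^{N^2}/N^3\big)^{\lfloor k/N^2\rfloor}\operatorname{err}(0).$$

*(ii) If there is a hideout, there are a fair rule and a vector $z^0\in\{0,1\}^N$ with $\bar z=1/N$ such that $\max_iz_i^t\ge0.9$ for all $t$. For every large $T$, some $T$-cyclic rule does the same for all $t\le cT^2$, where $c>0$ does not depend on $T$.*

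*Proof.* See Appendices B and C. ∎

**Corollary III.3.** *Fix $A$ and $B$. As $T\to\infty$, $\tau(T)=\Theta(T)$ if $\mathcal G$ has no hideout, and $\tau(T)=\Omega(T^2)$ otherwise.*

*Proof.* Use Theorem III.2 and $t_k\le kT$. The bound $\tau(T)\ge T-B$ holds because nobody need select block $\ell$ in the first $T-B$ iterations. ∎

**Remark III.4.** The condition does not involve the weights. If $v\Rightarrow w$, then $v$ has an outgoing one-way link. Hence there is no hideout when at most one agent has such a link, which includes all undirected networks. There is also none when some agent is heard by everyone.

If all links between distinct agents are one-way, then $\mathcal V$ is a single class. It is a hideout, because a covering agent would have a two-way link with each of its in-neighbors.

### C. Consequences for Block-SONATA

Block-SONATA [1] minimizes $\sum_if_i(x)+\sum_\ell r_\ell(x_\ell)$ over a product $\mathcal K$ of closed convex sets. On block $\ell$, the agents' estimates follow
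$$x^{t+1}=P_t(x^t+\gamma^t\Delta x^t),\qquad \gamma^t\in(0,1].$$
Here $\Delta x_i^t=0$ for $i\notin S^t$. For $i\in S^t$, the point $x_i^t+\Delta x_i^t$ minimizes over $\mathcal K_\ell$ a strongly convex surrogate built from a gradient tracker $y_i^t$. The trackers start at the local gradients and follow (1), perturbed by the gradient increments.

**Corollary III.5.**

*(i) Suppose there is no hideout, $\mathcal K$ is bounded and the rule is fair. If the sum of the step-sizes over the $k$-th round tends to zero, the estimates of block $\ell$ are asymptotically consensual.*

*(ii) If there is a hideout, there are a strongly convex problem and a fair rule such that, for every step-size sequence and every $t$, some agent is at distance at least $1/2$ from the minimizer. A $T$-cyclic rule achieves this for $\Omega(T^2)$ iterations.*

*Proof.* (i) The iterates stay in $\mathcal K$, so $\Delta x^t$ is bounded. By (3) in the Appendix, the product of the $P_t$ over $N^2$ rounds contracts $\max_ix_i-\min_ix_i$ by a fixed factor. No $P_t$ increases this quantity, and the total perturbation over $N^2$ rounds tends to zero.

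(ii) Take the rule and $z^0$ of Theorem III.2(ii), and let $w^t=z^t-\bar z\mathbf 1$. Use scalar blocks, $\mathcal K=[-1,1]^B$, $f_i(x)=-w_i^0x_\ell$, and the regularizer $\frac N2\xi^2$ on every block. The minimizer is $0$. The gradients are constant, so $y^t=-w^t$ on block $\ell$.

The linearized surrogate $Ny_i\xi+\frac N2(\xi-x_i)^2+\frac N2\xi^2$ is minimized at $\xi=(x_i+w_i)/2$. Thus $x_i+\gamma^t\Delta x_i$ lies between $x_i$ and $w_i$. Starting from $x^0=\mathbf 1$ and using $w^{t+1}=P_tw^t$, induction gives $x^t\ge w^t$. A hideout requires $N\ge3$, so $\max_ix_i^t\ge0.9-1/3>1/2$. ∎

## IV. Sharp Rates on Undirected Networks

The rate in Theorem III.2(i) is independent of $T$ but poor in $N$. For symmetric weights we can determine the worst-case order.

**Assumption IV.1 (On the weights).** The matrix $A$ is symmetric and $a_{ii}\ge1/2$ for all $i$.

Let $1-\lambda$ be the second largest eigenvalue of $A$. If all agents always select the same block, a round is one multiplication by $A$. Then $O(\lambda^{-1}\log(N/\varepsilon))$ rounds give relative error $\varepsilon$.

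**Theorem IV.2.** *There is an absolute constant $C$ such that, under Assumption IV.1, every fair rule and every $\varepsilon\in(0,1)$ satisfy $\operatorname{err}(t_k)\le\varepsilon\operatorname{err}(0)$ whenever*
$$k\ge\frac C\lambda\Big(\log^2\frac N\kappa+\log\frac1\varepsilon\Big).$$

*Proof.* See Appendix D. ∎

For example, lazy Metropolis weights have $1/\kappa=O(N)$ and $1/\lambda=O(N^2)$ on every connected graph; see [17]. With these weights, $\tau(T)=O(TN^2\log^2N)$.

The square on the logarithm cannot be removed.

**Theorem IV.3.** *There are a constant $c>0$ and arbitrarily large networks of maximum degree four, satisfying Assumption IV.1 with $\kappa=1/8$ and $\lambda\ge c$, with the following property. For some fair rule and some $z^0$,*
$$\operatorname{err}(t_k)>\tfrac12\operatorname{err}(0)\qquad\text{for all }k\le c\log^2N.$$

*Proof.* See Appendix E. ∎

Thus the lack of coordination costs at most a constant factor in the term $\lambda^{-1}\log(1/\varepsilon)$, but it can cost a factor $\log N$ in the transient.

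## V. Case Study: A Ring of Four Agents

Consider the ring
$$1\leftrightarrow2\to3\leftrightarrow4\to1.$$
We have $2\Rightarrow4\Rightarrow2$, while agents $1$ and $3$ have no outgoing one-way link. No agent has edges to both $2$ and $4$. So $\{2,4\}$ is a hideout, and (1) fails for some fair rule.

Nevertheless, the columns of the matrix products merge at a uniform rate. Run two independent copies of the token described in Appendix A. Whenever one of their two positions broadcasts, with probability at least $\kappa^2$ the tokens either meet or advance one place in the list
$$\{1,3\};\qquad \{2,3\}\text{ or }\{1,4\};\qquad \{2,4\};\qquad \{1,2\}\text{ or }\{3,4\};\qquad\text{met}.$$
By coupling, $\|\eta^t-\bar z\phi^t\|_1$ contracts by a factor $1-\kappa^8$ every four rounds, under every fair rule. The failure therefore comes entirely from the division by $\phi$.

Under a $T$-cyclic rule, any product of $4T$ consecutive matrices $A_t$ is positive, so its entries are at least $\kappa^{4T}$. It follows that $\phi_i^t\ge\kappa^{4T}$ for all $t$, and $O(T)$ rounds halve the error. Hence $\tau(T)=\Theta(T^2)$ on this ring, and the lower bound in Corollary III.3 is attained.

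## VI. Conclusions

Block-wise push-sum can dispense with the essentially cyclic rule exactly on networks without hideouts. For lazy symmetric weights, arbitrary fair selection adds at most one logarithmic factor to the spectral bound on the number of rounds, and this is sharp. We have not optimized the constant in Theorem III.2(i). For Block-SONATA under fair rules, our positive result concerns consensus only and does not assert stationarity of the limit points.

## Appendix: Convergence Analysis

**Structure of the proof.** Appendix A introduces the token. Appendix B proves a Harnack inequality for networks without hideouts, and Appendix C constructs a failing rule from a hideout. Appendix D sharpens the Harnack inequality for symmetric weights. Appendix E gives the matching example.

### A. Technical Preliminaries

Let $\Phi(t,s)=A_{t-1}\cdots A_s$. As in [14], consider a token with position $X_t$. If $X_t=j\in S^t$, the token *jumps*, landing at $i$ with probability $a_{ij}$. A move along a self-loop counts as a jump. If $X_t\notin S^t$, the token waits. Then
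$$\Phi_{ip}(t,s)=\mathbb P_{p,s}(X_t=i),$$
where $\mathbb P_{p,s}$ is the law of a token started at $p$ at time $s$.

We use two elementary facts.

- **(F1)** Under any fair rule, the positions after successive jumps form the Markov chain with transition probabilities $a_{ij}$. This sequence determines the trajectory. The token jumps at least once in each round.
- **(F2)** For fixed $i$ and $t$, let $h_r(v)=\Phi_{iv}(t,r)$. Then $h_r(X_r)$ is a martingale, and $\max_vh_r(v)$ is nondecreasing in $r$.

For a nonzero vector $g\ge0$, let $R(g)$ be the ratio of its largest entry to its smallest positive entry.

A *pause* consists of $B-1$ iterations in which all agents run through the blocks other than $\ell$. It leaves (1) unchanged. Inserting infinitely many pauses turns any sequence $(S^t)$ in which every agent appears infinitely often into a fair rule.

### B. Networks Without Hideouts

For an agent $w$, let $\mathcal V_w=\{v:v\not\Rightarrow w\}$. This set contains $w$. Fix a final time $t$. For $s\le t$, let $E(w,s)$ be the event that, for some $r\in[s,t]$, we have $X_r=w$ and $X_s,\dots,X_r\in\mathcal V_w$.

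The first lemma says that a token already at $w$ can imitate any token that reaches $w$ through $\mathcal V_w$.

**Lemma B.1.** *For all $v,w,i$ and $s\le t$,*
$$\mathbb P_{v,s}\big(E(w,s),\,X_t=i\big)\le\kappa^{-N(N-1)}\,\Phi_{iw}(t,s).$$

*Proof.* Fix $r\in[s,t]$. For $\sigma\le r$, let
$$F^r_\sigma(v)=\mathbb P_{v,\sigma}(X_\sigma,\dots,X_r\in\mathcal V_w,\ X_r=w),$$
and let $U_\sigma$ be the support of $F_\sigma^r$. Then $U_r=\{w\}$, and the self-loops give $U_\sigma\supseteq U_{\sigma+1}$.

*Step 1: each $U_\sigma$ induces a strongly connected subgraph.* Assume this for $U_{\sigma+1}$, and let $v\in U_\sigma\setminus U_{\sigma+1}$. Then $v$ has an edge into $U_{\sigma+1}$, and hence a path to $w$ whose later vertices all lie in $U_{\sigma+1}$. Since $v\not\Rightarrow w$, one of these vertices has an edge to $v$. The claim follows by backward induction.

*Step 2: $R(F_s^r)\le\kappa^{-N(N-1)}$.* One backward step does not increase the largest entry, and leaves the smallest positive entry at least $\kappa$ times what it was. Hence
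$$R(F^r_\sigma)\le\kappa^{-1}R(F^r_{\sigma+1}).$$
We use this bound only at steps where the support grows.

Suppose instead that $U_\sigma=U_{\sigma'}=U$ with $\sigma<\sigma'$. Let
$$q(v)=\mathbb P_{v,\sigma}(X_\sigma,\dots,X_{\sigma'}\in U).$$
By the Markov property,
$$q(v)\min_UF^r_{\sigma'}\le F^r_\sigma(v)\le q(v)\max_UF^r_{\sigma'}.$$
The vector $q$ arises from the indicator of $U$ by repeatedly replacing some of its entries in $U$ with those of $A^\top q$. The property "$q\ge A^\top q$ on $U$" holds for the indicator. It is preserved by each replacement, because the new vector $q'$ satisfies $q'\le q$ and so $A^\top q'\le A^\top q\le q'$ on $U$. (This is the standard preservation of superharmonicity; cf. [13].)

Thus $q(v)\ge\kappa q(u)$ for every edge $v\to u$ inside $U$. By Step 1,
$$R(F^r_\sigma)\le\kappa^{-(N-1)}R(F^r_{\sigma'}),$$
however large $\sigma'-\sigma$ is.

While the support is $\{w\}$, we have $R=1$. The support grows at most $N-1$ times. Each growth step, together with the constant stretch that follows it, multiplies $R$ by at most $\kappa^{-N}$. This proves Step 2.

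*Step 3: conclusion.* Split $E(w,s)$ according to the last time $r$ that witnesses it. The Markov property gives
$$\mathbb P_{v,s}\big(E(w,s),X_t=i\big)=\sum_{r=s}^tF_s^r(v)\,c_r,$$
where the $c_r\ge0$ do not depend on $v$. For $v=w$ the left side equals $\Phi_{iw}(t,s)$. Step 2 gives $F_s^r(v)\le\kappa^{-N(N-1)}F_s^r(w)$, and the lemma follows. ∎

**Proposition B.2.** *Suppose there is no hideout. Let $s=t_k$, $t=t_{k+N^2}$ and $H=N^3\kappa^{-N^2}$. Then*
$$\Phi_{iq}(t,s)\le H\,\Phi_{ip}(t,s)\qquad\text{for all }i,p,q.$$

*Proof.* Put $\sigma_j=t_{k+jN}$ for $0\le j\le N$. Fix $j\ge1$ and a class $C$, and let $u$ cover $C$.

A token started at $(p,s)$ occupies some particular agent at time $\sigma_{j-1}$ with probability at least $1/N$. From there, let it follow a fixed shortest path to $u$ and then jump to a prescribed $w\in C$. This takes at most $N$ jumps, whose times are deterministic and do not depend on $w$. By (F1), there is a time $r(j,C)\in(\sigma_{j-1},\sigma_j]$ such that
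$$\Phi_{wp}\big(r(j,C),s\big)\ge\kappa^N/N\qquad\text{for all }w\in C. \tag{2}$$

We claim that every trajectory lies in one of the $N^2$ events $E(w,r(j,C_w))$, where $C_w$ is the class of $w$.

Let $Z_j$ be the set of agents that the trajectory visits during $[\sigma_j,t]$. These are $N+1$ nested nonempty sets, so $Z_{j-1}=Z_j=:Z$ for some $j$. Among the classes meeting $Z$, let $C$ be the first in a topological order of $\Rightarrow$. Then $Z\setminus C\subseteq\mathcal V_w$ for every $w\in C$. From time $r(j,C)$ on, the trajectory stays in $Z$ and visits all of $Z$. If $w$ is the first element of $C$ that it visits, then $E(w,r(j,C))$ occurs. This proves the claim.

For each of these events, with $r=r(j,C_w)$, the Markov property, Lemma B.1 and (2) give
$$\mathbb P_{q,s}\big(E(w,r),X_t=i\big)\le\kappa^{-N(N-1)}\Phi_{iw}(t,r)\le N\kappa^{-N^2}\Phi_{ip}(t,s).$$
Summing over the $N^2$ events completes the proof. ∎

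*Proof of Theorem III.2(i).* With $s,t$ as above and $\Phi=\Phi(t,s)$,
$$(P_{t-1}\cdots P_s)_{ip}=\frac{\Phi_{ip}\phi_p^s}{\sum_q\Phi_{iq}\phi_q^s}\ge\frac{\phi_p^s}{HN}. \tag{3}$$
Since $\sum_p\phi_p^s(z_p^s-\bar z)=0$, subtracting the right side from these coefficients does not change $z_i^t-\bar z$. The remaining coefficients are nonnegative and sum to $1-1/H$. Hence $\operatorname{err}(t)\le(1-1/H)\operatorname{err}(s)$. ∎

### C. Networks With a Hideout

*Proof of Theorem III.2(ii).* Let $C$ be a hideout. It has at least two elements, so there is a periodic walk $c_0\Rightarrow c_1\Rightarrow\cdots$ that visits all of $C$. Let $z^0$ be the indicator of $c_0$. All estimates then stay in $[0,1]$.

In stage $k\ge0$, let $c_k=v_0\to\dots\to v_m=c_{k+1}$ be a simple path as in Definition III.1. Let $Q_k=\{u:u\not\to c_k\}$. This set contains $v_1,\dots,v_m$ but not $c_k$. For a large integer $n$, the stage proceeds as follows.

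1. All agents of $Q_k$ broadcast for $nN(k+1)$ iterations.
2. The agents $v_0,\dots,v_{m-1}$ broadcast once each, in this order.
3. There is a pause.

Since $C$ is not covered, every agent lies in some $Q_k$ in each period. So the rule is fair.

Let $\zeta_k$ be the estimate of $c_k$ at the start of stage $k$. Agent $c_k$ hears no other agent during the stage, so it keeps this estimate throughout.

In step 1, a token in $Q_k$ leaves $Q_k$ within $N$ jumps with probability at least $\kappa^N$, and then waits. The total weight left in $Q_k$ is therefore at most
$$\epsilon_k=N(1-\kappa^N)^{n(k+1)}.$$
After step 2, agent $c_{k+1}$ holds a fraction at least $\kappa^N$ of the pair $(\eta,\phi)$ that $c_k$ held, plus other mass of weight at most $\epsilon_k$. By induction, the first part has weight at least $\kappa^{N(k+1)}$. Hence
$$\zeta_{k+1}\ge\zeta_k-\epsilon_k\kappa^{-N(k+1)}=\zeta_k-N\big(\kappa^{-N}(1-\kappa^N)^n\big)^{k+1}.$$
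Fix $n$ so large that these losses sum to at most $0.1$. Then $\zeta_k\ge0.9$ for all $k$.

Stage $k$ lasts $\Theta(k+1)$ iterations. The first $K$ stages thus last $\Theta(K^2)$ iterations, during which no agent neglects a block for more than $O(K)$ iterations. Take $K$ to be a sufficiently small multiple of $T$, and continue afterwards with a common cyclic order. The resulting rule is $T$-cyclic. ∎

### D. The Upper Bound for Symmetric Weights

Assumption IV.1 holds in this subsection, so $0\preceq A\preceq I$. Let $L=I-A$. The extreme entries of a zero-sum unit vector differ by at least $N^{-1/2}$. Cauchy–Schwarz along a path joining them gives $\lambda\ge\kappa/N^2$.

Set
$$K=\lceil\lambda^{-1}\log(2N)\rceil,\qquad J=3NK^2,\qquad M=128N^4J.$$
Every entry of $A^K$ is at least $1/(2N)$. By (F1), a token therefore visits any prescribed agent within $K$ rounds with probability at least $1/(2N)$. The expected number of jumps needed to reach that agent is at most $2NK$.

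In each round, some agent broadcasts only at the last iteration. A token that reaches this agent makes at most one further jump in the round. Consequently, *the expected number of jumps in any time interval contained in $K$ rounds is at most $J$.*

#### 1) A Harnack inequality with a power

The next inequality has the form of Wang's dimension-free Harnack inequality for diffusions [18]. We prove it by reversing paths.

**Lemma D.1.** *Let $\Phi$ be the product of the $A_t$ over $K$ consecutive rounds. For all $i,p,q$,*
$$\Phi_{ip}\ge\frac{\Phi_{iq}^3}{128NJ}\qquad\text{and}\qquad\Phi_{ip}\ge\frac{\kappa^{N^2}}{2N}\,\Phi_{iq}. \tag{4}$$

*Proof.* Write $\Phi=\Phi(t,s_0)$ and $h_r(v)=\Phi_{iv}(t,r)$. We first show that, for every $s\in[s_0,t]$ and every $q$,
$$h_s(i)\ge h_s(q)^3/(64J). \tag{5}$$
We may assume that $q\ne i$ and $\mu=h_s(q)>0$.

The trajectories from $(q,s)$ to $(i,t)$ have total probability $\mu$. Those on which $h_r(X_r)$ ever falls below $\mu/2$ account for at most $\mu/2$, by the Markov property at the first such time. Those with more than $4J/\mu$ jumps account for at most $\mu/4$, by Markov's inequality.

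Hence there are an integer $1\le n\le4J/\mu$ and a set $\Gamma$ of trajectories from $(q,s)$ to $(i,t)$, of total probability at least $\mu^2/(16J)$, that make exactly $n$ jumps and keep $h_r(X_r)\ge\mu/2$. Identify each of them with its jump sequence $\gamma=(\gamma_0,\dots,\gamma_n)$.

Start a second token at $(i,s)$. By (F1) and the symmetry of $A$, its first $n$ jumps trace the reversal of some $\gamma\in\Gamma$ with probability at least $\mu^2/(16J)$.

Fix such a $\gamma$. At time $r$, the forward trajectory is at $\gamma_{b_r}$ and the second token is at $\gamma_{c_r}$. The index $b_r$ rises from $0$ to $n$, the index $c_r$ falls from $n$, and each changes by at most one per iteration. Let $r\le t$ be the first time with $c_r\le b_r$. There are two cases.

- If $c_r=b_r$, then $h_r\ge\mu/2$ at the second token's position at time $r$.
- Otherwise $c_{r-1}=b_r$. Since $a_{vv}\ge1/2$, we have $h_{r-1}(\gamma_{b_r})\ge\frac12h_r(\gamma_{b_r})\ge\mu/4$.

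In both cases the second token reaches a point where $h\ge\mu/4$. Optional stopping gives (5).

Next, the relation $\Rightarrow$ is empty on an undirected network. Lemma B.1 with $w=i$ therefore gives
$$h_s(i)\ge\kappa^{N^2}h_s(q). \tag{6}$$

Finally, a token started at $(p,s_0)$ visits $i$ at some time $s\le t$ with probability at least $1/(2N)$. Stop it at its first visit, and apply (5) or (6) with $q$ maximizing $h_s$. Since $\max h_s\ge\max h_{s_0}$ by (F2), we obtain (4). ∎

**Lemma D.2.** *There is an integer $m=O(\log(N/\kappa))$ such that every row $g$ of a product over $mK$ consecutive rounds is positive and satisfies $R(g)\le2M$.*

*Proof.* Let $g$ be a positive vector, let $\Phi$ be as in Lemma D.1, and put $g'=\Phi^\top g$. There are $i,q$ with $\Phi_{iq}g_i\ge(\max g')/N$. The first inequality in (4) gives
$$\min g'\ge\frac{g_i\Phi_{iq}^3}{128NJ}\ge\frac{(\max g')^3}{M(\max g)^2}.$$
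Also $\min g'\ge\min g$, because $\Phi^\top$ is row stochastic. Hence $R(g')^3\le MR(g)^2$, that is,
$$\log\big(R(g')/M\big)\le\tfrac23\log\big(R(g)/M\big).$$
By the second inequality in (4), each row of the product over the last $K$ rounds is positive and has $R\le2N\kappa^{-N^2}$. Apply the displayed contraction to the earlier groups of $K$ rounds, one at a time. After $O(\log(N/\kappa))$ groups, $\log(R/M)\le\log2$. ∎

#### 2) Decay of the numerator

We use the Dirichlet energy, as in [12], [15]. A barrier argument keeps the estimate independent of the length of the round. Norms here are Euclidean.

**Lemma D.3.** *Let $\Psi$ be the product over $k$ rounds, and let $\mathbf 1^\top e=0$. Then*
$$\|\Psi e\|\le\lambda^{-1/2}(1+\lambda/4)^{-k/2}\|e\|.$$

*Proof.* Number the iterations of one round $0,\dots,n-1$. Write $e_{t+1}=e_t-Lf_t$ with $f_t=D_te_t$. Let $W(e)=e^\top L^+e$, where $L^+$ is the pseudoinverse. For zero-sum $e$ we have $\|e\|^2\le W(e)\le\|e\|^2/\lambda$. Moreover,
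$$W(e_t)-W(e_{t+1})=f_t^\top(I+A)f_t\ge\|f_t\|^2.$$
It suffices to prove
$$\|e_n\|^2\le4\sum_t\|f_t\|^2, \tag{7}$$
since then $W(e_0)\ge(1+\lambda/4)W(e_n)$.

Let $g=|e_n|$ entrywise. Define $b_0=0$, and let $b_{t+1}=\max(Ab_t,g)$ on $S^t$ and $b_{t+1}=b_t$ elsewhere. Induction shows that $b_t\le\max(Ab_t,g)$ and $\delta_t:=b_{t+1}-b_t\ge0$. Every agent broadcasts in the round, so $b_n\ge g$. Expanding the quadratic form gives
$$b_{t+1}^\top Lb_{t+1}-b_t^\top Lb_t=2\delta_t^\top(b_{t+1}-Ab_t)-\delta_t^\top(I+A)\delta_t.$$
The $i$-th term of $\delta_t^\top(b_{t+1}-Ab_t)$ vanishes unless $b_t(i)<b_{t+1}(i)=g_i$. This happens at most once for each $i$, and the term is then at most $g_i^2$. Summing over $t$ and using $b_n^\top Lb_n\ge0$, we get
$$\sum_t\|(I+A)\delta_t\|^2\le2\sum_t\delta_t^\top(I+A)\delta_t\le4\|e_n\|^2. \tag{8}$$

Now define $u_n=e_n$ and proceed backward. On $S^t$, let $u_t$ be $Au_{t+1}$ clipped to $[-b_t,b_t]$. Elsewhere, let $u_t=u_{t+1}$. Then $|u_t|\le b_t$ for all $t$, so $u_0=0$. On $S^t$ we have $Ab_t\le b_{t+1}$, and therefore
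$$|Au_{t+1}-u_t|\le(Ab_{t+1}-b_t)_+\le(I+A)\delta_t.$$
Finally,
$$\|e_n\|^2=\sum_t\big(u_{t+1}^\top e_{t+1}-u_t^\top e_t\big)=\sum_tf_t^\top(Au_{t+1}-u_t).$$
Cauchy–Schwarz and (8) give (7). ∎

*Proof of Theorem IV.2.* Let $t=t_{k+mK}$. Let $\Psi$ be the product over the first $k$ rounds, and let $g^\top$ be row $i$ of the product over the remaining $mK$ rounds. Then
$$z_i^t-\bar z=\frac{g^\top\Psi(z^0-\bar z\mathbf 1)}{g^\top\Psi\mathbf 1}.$$
The denominator is at least $N\min g$. By Lemma D.3, the numerator has absolute value at most
$$N(\max g)\,\lambda^{-1/2}(1+\lambda/4)^{-k/2}\operatorname{err}(0).$$
Lemma D.2 now gives
$$\operatorname{err}(t)\le2M\lambda^{-1/2}(1+\lambda/4)^{-k/2}\operatorname{err}(0).$$
Both $M$ and $1/\lambda$ are bounded by polynomials in $N/\kappa$, and $mK=O(\lambda^{-1}\log^2(N/\kappa))$. The theorem follows. ∎

### E. The Lower Bound on Expanders

*Proof of Theorem IV.3.* We use the standard fact that, on every large even number of vertices, there is a 3-regular graph whose Laplacian spectral gap is at least an absolute positive constant [19].

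*Step 1: the network.* Let $d$ be large and $n=2^d$. Take a path $v_1,\dots,v_n$, called the *spine*. Make each $v_j$ the root of a complete binary tree of depth $d$, called tree $j$. Join all $4^d$ leaves by a 3-regular expander. Then $N\le2\cdot4^d$ and the degrees are at most four. Give each edge weight $1/8$, and put the remaining weight on the self-loops.

To bound $\lambda$, take any vector $f$ and shift it to have mean zero on the leaves. Let $\alpha_j$ be its Euclidean norm on the vertices of depth $j$. Let $\beta_j^2$ be the sum of its squared differences across the edges between depths $j$ and $j+1$.

Expansion gives $\alpha_d^2=O(f^\top Lf)$. Each non-leaf has two children, so $\sqrt2\,\alpha_j\le\alpha_{j+1}+\beta_j$. Hence
$$(\sqrt2-1)\Big(\sum_{j<d}\alpha_j^2\Big)^{1/2}\le\alpha_d+\Big(\sum_{j<d}\beta_j^2\Big)^{1/2}.$$
Thus $\|f\|^2=O(f^\top Lf)$, and $\lambda$ is bounded below by an absolute constant.

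*Step 2: the rule.* Let $z^0$ be the indicator of the spine, so $\bar z\le2^{-d}$. Put $x_k=10^kd$. For each $k\ge0$ with $x_{k+1}\le n$, run the following phase, where $x=x_k$.

1. Let $Q$ consist of the spine vertices $v_j$ with $j>x$ and the non-leaves of the trees $j\ge9x$. All agents of $Q$ broadcast for $m$ iterations.
2. The agents $v_x,\dots,v_{10x-1}$ broadcast once each, in this order.
3. All agents broadcast for $d-1$ iterations.

There are $\Theta(d)$ phases, and each completes at least $d-1$ rounds. Together they span $\Omega(\log^2N)$ rounds. Afterwards, continue with any fair rule.

We analyze the limit $m\to\infty$, in which the first part of each phase empties $Q$. The final estimate that we examine has positive weight in this limit. By continuity, the conclusion then holds for a large finite $m$.

*Step 3: the invariant.* By linearity, we may follow portions of the pairs $(\eta,\phi)$ separately. Each portion keeps its ratio as it spreads. We claim that there are numbers $\zeta_k$, with $\zeta_0=1$ and
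$$\zeta_{k+1}\ge\zeta_k-4^{1-x_k},$$
such that the following hold at the start of phase $k$:

- all mass on the spine vertices $v_j$ with $j\ge x_k$ has ratio $\zeta_k$;
- agent $v_{x_k}$ has weight at least $16^{-x_k}$.

Both statements hold for $k=0$. Assume them for $k$, and let $x=x_k$.

In the first part of the phase, $v_x$ is silent. It receives mass of ratio $\zeta_k$ that started on the spine, and other mass that started in the trees $j\ge9x$. The latter must cross $v_{9x-1},\dots,v_{x+1}$, whose children are silent. A token leaving any of these vertices falls into a child, and stays there, with probability $1/2$. So this other mass contributes weight at most $N2^{1-8x}$.

Let $\zeta_{k+1}$ be the resulting estimate of $v_x$. Since all ratios lie in $[0,1]$ and $N\le2\cdot4^x$,
$$\zeta_{k+1}\ge\zeta_k-N2^{1-8x}16^x\ge\zeta_k-4^{1-x}.$$

At this moment, all mass not at $v_x$ lies at leaves or in trees $j<9x$, and none of it moves in the second part of the phase. It is at distance at least $d$ from every $v_j$ with $j\ge10x$, so it cannot reach these vertices in the third part. They therefore hold only mass of ratio $\zeta_{k+1}$. The weight of $v_{10x}$ is at least
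$$16^{-x}\,8^{-9x}\,2^{-d}\ge16^{-10x}.$$
This proves the claim.

For large $d$, the losses $4^{1-x_k}$ sum to less than $0.1$. After the last phase, some agent thus has an estimate above $0.9$, while $\bar z\le2^{-d}$ and $\operatorname{err}(0)\le1$. Since the error is nonincreasing, the theorem follows. ∎
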